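\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\eps}{\varepsilon}

\title{Loyalty of adaptive traders among many markets:\\
A sharp threshold at long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
Traders can choose among a growing number of venues. How many can there be before traders who learn from experience stop becoming loyal to any of them? We answer this question for the double auction model of Nicole, Alori\'c and Sollich, with an infinite population that buys as often as it sells and with Gaussian bids and asks of equal variance. The number of markets $M$ and the memory length $1/r$ tend to infinity, at any relative rate. We find an explicit threshold $\beta_s(M,r)$ for the intensity of choice. It is of order $(\log M)^{3/2}/\log\log M$ for very long memory and of order $\log M/\sqrt{r\log(1/r)}$ for shorter memory. Below it, in every steady state, almost nobody is loyal and all markets have asymptotically equal shares, whatever their biases. Above it, in every steady state, almost everybody is loyal, provided the fair bias lies in the support of the limiting distribution of biases. If this distribution also has no atoms, and the intensity of choice stays within a constant factor of $\beta_s$, then a vanishing fraction of the markets attracts almost all traders. For fair markets we show that the Fokker-Planck approximation used in earlier work misses the transition: it predicts no strong fragmentation below intensities of choice of order $\sqrt M$.

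\section{Introduction}
Whether competing trading venues coexist or consolidate is an old question in economics~\cite{gomber,ellison}. Alori\'c \textit{et al.}~\cite{aloric2016} studied it in a model where zero-intelligence traders learn which of two double auctions to visit. When the intensity of choice $\beta$ is large enough, identical traders split into groups with lasting loyalties. The steady states with two markets were analysed further in~\cite{nicole2018,aloric2019}. Nicole, Alori\'c and Sollich~\cite{source} went on to three markets. They located numerically the onset of \emph{weak} fragmentation, where loyalty groups exist but vanish for long memory, and of \emph{strong} fragmentation, where they persist. For a general number $M$ of markets they assumed that a fragmentation threshold exists and counted the possible loyalty groups.

In this paper we treat the number of markets itself as a control parameter. Each additional market makes a return visit to any given market less likely, so proliferation should eventually destroy loyalty. We ask when this happens and what it does to the market shares.

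There is a natural guess. For identical fair markets, the fixed points of the averaged learning dynamics solve the mean field equations of the $M$-state Potts model, whose transition lies at a coupling of about $2\log M$~\cite{ellis}. At $M=3$ the Potts value even matches the threshold computed in~\cite{source} to three digits. We show that the guess has the wrong order of magnitude. Loyalty is created by a burst of unusually profitable trades and destroyed by a long run of unexecuted orders, and the mean payoff controls neither event. For very long memory and large $M$, the transition takes place at
\begin{equation}\label{eq:capacity}
 \log M\sim\tfrac12\,(L_*\,\beta\log\beta)^{2/3}.
\end{equation}
Here $e^{-L_*}$ is the probability that an order is not executed at a fair market with equally many buyers and sellers, and prices are measured in units of the standard deviation of the orders. With more markets than this, all of them coexist with equal shares (Theorem~\ref{th:below}). With fewer, the traders are loyal (Theorem~\ref{th:above}). Both statements concern a population that buys as often as it sells. The second also needs a positive fraction of the biases in every neighbourhood of the fair one. If the biases are moreover continuously distributed, trade concentrates on a vanishing fraction of the markets as the threshold is crossed (Theorem~\ref{th:conc}).

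The studies~\cite{aloric2016,nicole2018,aloric2019,source} are the closest to ours. For large populations they rely on a Fokker-Planck approximation and on numerics. We work instead with the exact infinite population dynamics, and our results cover all its self-consistent steady states without any assumption of symmetry or uniqueness. Fokker-Planck approximations are known to misjudge the rates of rare transitions~\cite{hanggi}. Here the error changes the threshold from polylogarithmic to at least polynomial in $M$ (Proposition~\ref{pr:km}).

Similar learning rules have been studied in other settings. Weisbuch \textit{et al.}~\cite{weisbuch} used a mean field approximation to explain the loyalty of buyers to sellers in a fish market. Xu and Yun~\cite{xu} analysed reinforcement with fading memories, and Moran \textit{et al.}~\cite{moran} found self-trapping among many alternatives when memory decays as a power law. The last two works consider a single agent, whereas our payoffs depend on the choices of all traders. We control this feedback through the negative size effect of Ellison \textit{et al.}~\cite{ellison}, by which traders on the crowded side of a market do worse.

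\section{Agent based model}
We use the model of~\cite{source} in the infinite population form derived in~\cite{aloric2016}.

\textbf{\textit{Traders.}}
There are finitely many classes $c$, with masses $\omega_c>0$ that sum to one. In each round a trader of class $c$ buys with probability $p_c\in(0,1)$ and otherwise sells. The $p_c$ are distinct, and we assume throughout that the population is balanced:
\begin{equation}\label{eq:balance}
 \sum_c\omega_cp_c=\tfrac12 .
\end{equation}
The two equal classes of~\cite{source}, with $p_c=0.8$ and $0.2$, are an example. Bids and asks are independent Gaussians with means $\mu_b>\mu_a$ and a common variance, which we set to one. We write $d=\mu_b-\mu_a$. The letter $\xi$ denotes a standard Gaussian, with density $\varphi$ and distribution function $\Phi$.

\textbf{\textit{Markets.}}
Market $m\in\{1,\dots,M\}$ has a bias $\theta_m\in[0,1]$ and trades at the price $\mu_a+\theta_md$. It is \emph{fair} if $\theta_m=1/2$. A bid above the price or an ask below it is valid. This happens with probability $b_m=\Phi((1-\theta_m)d)$ for a bid and $a_m=\Phi(\theta_md)$ for an ask. Valid orders are paired at random. An executed order scores its distance from the price, and any other order scores zero. If $f_m$ is the ratio of buyers to sellers at market $m$, the score $S$ of a trader of class $c$ therefore has the density
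\[
 p_c\min\Big(1,\frac{a_m}{b_mf_m}\Big)\varphi\big(s-(1-\theta_m)d\big)
 +(1-p_c)\min\Big(1,\frac{b_mf_m}{a_m}\Big)\varphi(s-\theta_md)
\]
on $s>0$, with the remaining mass at zero. We define the execution probability and its logarithmic version by
\begin{equation}\label{eq:q}
 q^{(c)}_m=\min(b_m,a_m/f_m)\,\big(p_c+(1-p_c)f_m\big),
 \qquad L^{(c)}_m=-\log\big(1-q^{(c)}_m\big).
\end{equation}
At a fair market with $f_m=1$, every class has $L_m^{(c)}$ equal to
\[
 L_*=-\log\big(1-\Phi(d/2)\big).
\]
With $\kappa=\min_c\min(p_c,1-p_c)$, every score distribution satisfies, for $s\ge0$,
\begin{equation}\label{eq:tails}
 \kappa\Pr(\xi>s)\le\Pr(S>s)\le\Pr(d+\xi>s),\qquad \Pr(0<S\le s)\le s .
\end{equation}
In particular $L_m^{(c)}$ and the mean score $\bar s^{(c)}_m\le d+1$ lie between positive constants.

\textbf{\textit{Learning rules.}}
A trader holds attractions $\A\in[0,\infty)^M$ and chooses market $m$ with probability
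\[
 P_m=e^{\beta A_m}/Z,\qquad Z=\sum_je^{\beta A_j}\ge M,
\]
where $\beta>0$. A score $S$ at market $m$ changes the attractions to $(1-r)\A+rS\mathbf e_m$, where $\mathbf e_m$ is the $m$-th unit vector and $0<r<1$.

\textbf{\textit{Steady states.}}
Given a distribution of attractions for each class, let $x_m^{(c)}=\E^{(c)}P_m$. The share of market $m$ and its ratio of buyers to sellers are
\begin{equation}\label{eq:f}
 \bar x_m=\sum_c\omega_cx_m^{(c)},\qquad
 f_m=\frac{\sum_c\omega_cp_cx_m^{(c)}}{\sum_c\omega_c(1-p_c)x_m^{(c)}} .
\end{equation}
The $f_m$ lie in a fixed compact subinterval of $(0,\infty)$. The distributions form a \emph{steady state} if each is invariant under the learning rule with these $f_m$.

Steady states exist by the Schauder-Tychonoff theorem. Indeed, one round of trading is a weakly continuous self-map of the compact convex set of families of distributions with $\E^{(c)}|\A|_1\le d+1$. For identical markets the same argument gives a steady state that is symmetric under permutations of the markets.

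We measure the loyalty of a class by
\[
 \lambda_c=\E^{(c)}\max_mP_m .
\]
This is close to one when almost every trader is almost certain to visit one particular market. It is close to zero when almost no trader gives appreciable probability to any single market.

\section{Analysis}
We keep $d$ and the classes fixed and consider an arbitrary sequence of systems and steady states with
\[
 M\to\infty,\qquad r\to0 .
\]
No relation between $M$ and $r$ is assumed, so the results include the case where $r\to0$ is taken first. Error terms are uniform over markets and classes. We write $\ell=\log M$, and $\asymp$ means equality up to bounded factors.

We first explain informally where the threshold comes from. A market competes with all the others together once its attraction reaches $h=\ell/\beta$. Suppose a trader gets there in consecutive visits, the $j$-th of which supplies a fraction $v_j$ of $h$. This visit needs the score $hv_j/r$, which has probability about $\exp(-h^2v_j^2/2r^2)$. For $j\ge2$ the trader must also return to the same market, which has probability about $\exp(-\ell\sum_{i\ge j}v_i)$. The most likely schedule thus has probability about $e^{-\I(h)}$, where
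\begin{equation}\label{eq:I}
 \I(h)=\min\Big\{\frac{h^2}{2r^2}\sum_{j\ge1}v_j^2+\ell\sum_{j\ge1}(j-1)v_j\;:\;v_j\ge0,\ \sum_jv_j=1\Big\}.
\end{equation}
Conversely, an attraction of order one falls to $h$ after $r^{-1}\log(1/h)$ unexecuted orders in a row, and at a fair market each has probability $e^{-L_*}$. Equating the two costs leads us to define $h_s\in(0,1)$ and $\beta_s$ by
\begin{equation}\label{eq:threshold}
 \I(h_s)=\frac{L_*}{r}\log\frac1{h_s},\qquad \beta_s(M,r)=\frac{\log M}{h_s}.
\end{equation}
The root is unique because $\I$ increases continuously from zero.

The minimum in \eqref{eq:I} can be found explicitly. Put $w=h^2/(r^2\ell)$. By convexity the minimiser is $v_j=(\zeta-j+1)_+/w$, with $\zeta$ fixed by normalisation. It has $k$ nonzero terms, where $k(k-1)/2<w\le k(k+1)/2$, and
\begin{equation}\label{eq:psi}
 \I(h)=\ell\,\psi(w),\qquad \psi(w)=\frac w{2k}+\frac{k-1}2-\frac{k(k^2-1)}{24w}.
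\end{equation}
Thus $\psi(w)=w/2$ for $w\le1$, and $\psi(w)\sim\frac23\sqrt{2w}$ for $w\to\infty$. Substituting these two forms in \eqref{eq:threshold} gives
\begin{equation}\label{eq:regimes}
 \beta_s\sim
 \begin{cases}
 \dfrac{4\sqrt2}{3L_*}\,\dfrac{(\log M)^{3/2}}{\log\log M}&\text{if } r\ll\dfrac{\log\log M}{\log M},\\[3ex]
 \dfrac{\log M}{\sqrt{L_*\,r\log(1/r)}}&\text{if } r\gg\dfrac{\log\log M}{\log M}.
 \end{cases}
\end{equation}
In the first case $w\to\infty$ and the best schedule has many trades. Inverting this case gives \eqref{eq:capacity}. In the second case $w\to0$ and the best schedule is a single lucky trade.

We record some properties of these scales. On each piece of \eqref{eq:psi},
\[
 2w\psi'-\psi=\frac w{2k}+\frac{k(k^2-1)}{8w}-\frac{k-1}2\ge\frac{\sqrt{k^2-1}-(k-1)}2\ge0 ,
\]
so $\I(h)/h$ is nondecreasing. By \eqref{eq:I}, $\I(h)/h^2$ is nonincreasing. Also $r\I(h)\asymp\min(h^2/r,h\sqrt\ell)$, which diverges for fixed $h$. Hence $h_s\to0$, and then \eqref{eq:threshold} gives $r\I(h_s)\to\infty$. Set $\Lambda=r^{-1}\log(1/h_s)$. For every $h\asymp h_s$ we obtain
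\begin{equation}\label{eq:scales}
 h\to0,\quad \frac{h^2}r\to\infty,\quad h^2\ell\to\infty,\quad
 \frac1r=o(\Lambda),\quad \frac1r\log\frac1h\sim\Lambda,\quad \I(h)\asymp\Lambda .
\end{equation}

\subsection{Single agent estimates}
Four lemmas make the above picture rigorous. They are proved in Appendix~\ref{app:single}. Each concerns one class in a steady state, so we drop the class label. In all of them $h\asymp h_s$, and the numbers $\alpha,\eta,\delta\in(0,1/2]$ and $L>0$ are fixed. Let
\[
 \Gamma_m=L_m\Lambda-\I(h),\qquad z=\E[1/Z],\qquad
 \U=\{Z\le2M,\ \max_mP_m<1/2\}.
\]
The exponent $\Gamma_m$ is the cost of losing a loyalty minus the cost of gaining it. The number $z$ is the share that a market receives without having any attraction, and $\U$ is the set of undecided states. Since $P_m\ge1/Z$ for all $m$,
\begin{equation}\label{eq:z}
 z\le x_m,\qquad z\le1/M,\qquad \lambda\le1-(M-1)z .
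\end{equation}

\begin{lemma}\label{le:upper}
If $\beta\le\ell/h$, then
\[
 x_m-z\le o(x_m)+M^{-1}e^{\Gamma_m+o(\Lambda)},\qquad
 \Pr(P_m\ge1/2)\le x_me^{\Gamma_m+o(\Lambda)} .
\]
\end{lemma}

\begin{lemma}\label{le:lower}
If $\beta\ge\ell/h$ and $J_m=\E[P_m;\ \alpha/M\le P_m\le1-\alpha]$, then $x_m\ge J_me^{\Gamma_m-o(\Lambda)}$. In particular,
\[
 x_m\ge\Pr(\U)\,M^{-1}e^{\Gamma_m-o(\Lambda)} .
\]
\end{lemma}

\begin{lemma}\label{le:dich}
If $\beta=\ell/h$, then with probability $1-o(1)$ every market with $P_m\le1-\alpha$ has $A_m\le\eta h$. Moreover $\Pr(\U)\ge\Pr(\max_mP_m\le1-\alpha)-o(1)$.
\end{lemma}

\begin{lemma}\label{le:return}
Let $\beta=\ell/h$. Suppose that with probability at least $\delta$ some market with $L_m\le L$ has $P_m\ge1/2$. Then $\Pr(\U)\ge e^{\I(h)-L\Lambda-o(\Lambda)}$.
\end{lemma}

\subsection{Many fair markets}
The simplest case is a symmetric steady state of $M$ fair markets, where $f_m=1$ for all $m$. Theorems~\ref{th:below} and~\ref{th:above} below give the following picture for any fixed $\eps\in(0,1)$. For $\beta\le(1-\eps)\beta_s$, the traders who choose some market with probability at least $1/2$ have total weight at most $e^{-1/r}$, so loyalty groups can only be small. For $\beta\ge(1+\eps)\beta_s$, each class splits into $M$ loyalty groups of weight $(1-o(1))/M$. Thus $\beta_s$ is, to leading order, the strong fragmentation threshold.

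We compare this with two approximations. The zeros of the drift solve $A_m=\bar sP_m$, the mean field equation of the Potts model with coupling $\beta\bar s$. That model has its transition at $\beta\bar s=2\frac{M-1}{M-2}\log(M-1)$~\cite{ellis}. For $M=3$ and $d=1$ one has $\bar s\approx0.698$, and this formula gives $1/\beta\approx0.252$, the value reported in~\cite{source}. However, $\beta_s/\log M=1/h_s\to\infty$, so the agreement does not extend to large $M$.

The method of~\cite{source} errs in the other direction. It truncates the Kramers-Moyal expansion at second order. It then compares the minimal actions of paths between the \emph{central} fixed point, where all attractions are equal, and an \emph{outer} one, where one attraction exceeds the common value of the others. The fixed point that is cheaper to leave is assigned an exponentially small weight.

\begin{proposition}\label{pr:km}
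Consider the truncated dynamics for $M$ fair markets with $f_m=1$. There is a constant $K=K(d)$ such that, for $M\ge K$ and $\beta\le\sqrt M$, the minimal action from any outer fixed point to the central one is at most $K$. The minimal action in the opposite direction is at least $K^{-1}\log(\sqrt M/\beta)$.
\end{proposition}

The proof is in Appendix~\ref{app:km}. The truncated theory therefore predicts exponentially small loyalty groups for all $\beta<e^{-K^2}\sqrt M$, although almost all traders are already loyal when $\beta=(\log M)^{3/2}$.

\section{Markets with different biases}
We now allow arbitrary biases and arbitrary steady states. The difficulty is that the $f_m$ are unknown. A class in the minority at a biased market can have $L_m^{(c)}>L_*$, and an imbalance at a fair market makes $L_m^{(c)}<L_*$ for every class. We keep track of imbalances through
\[
 g_m=\sum_c\omega_c\big(p_c-\tfrac12\big)x_m^{(c)}=\bar x_m\,\frac{f_m-1}{2(f_m+1)},
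 \qquad g_0=\sum_c\omega_c\big(p_c-\tfrac12\big)z_c .
\]
By \eqref{eq:balance}, $\sum_{m=1}^Mg_m=0$. Throughout this section $\eps\in(0,1)$ is fixed.

\subsection{Below the threshold: coexistence}

\begin{theorem}\label{th:below}
Let $\beta\le(1-\eps)\beta_s$. For any biases and any steady states,
\[
 \max_{c,m}\big|Mx_m^{(c)}-1\big|\to0,\qquad \max_c\lambda_c\to0 .
\]
Moreover, eventually $\Pr^{(c)}(\max_mP_m\ge1/2)\le e^{-1/r}$ for every class.
\end{theorem}

\begin{proof}
Take $h=h_s/(1-\eps)$, so that $\beta\le\ell/h$ and $\I(h)\ge(1+\eps)L_*\Lambda$. Lemma~\ref{le:upper} and \eqref{eq:z} show that
\begin{equation}\label{eq:sub}
 x_m^{(c)}=z_c+o(1/M)\qquad\text{whenever } L_m^{(c)}\le(1+\eps/2)L_* .
\end{equation}
This applies to every class on the crowded side of a market. Indeed, if $(p_c-\frac12)(f_m-1)\ge0$, then \eqref{eq:q} and the concavity of $\Phi$ on $[0,\infty)$ give
\[
 q_m^{(c)}\le\min(b_m,a_m/f_m)\frac{1+f_m}2\le\frac{a_m+b_m}2\le\Phi(d/2).
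\]

Suppose $g_m\ge0$. Using \eqref{eq:sub} for classes with $p_c\ge1/2$, and $x_m^{(c)}\ge z_c$ for the others, we get $0\le g_m\le g_0+o(1/M)$. In the same way, $g_m\le0$ implies $0\ge g_m\ge g_0-o(1/M)$. Both cases occur, because the $g_m$ with $m\ge1$ sum to zero. Hence $g_0=o(1/M)$, and $g_m=o(1/M)$ for all $m$.

Some market has $\bar x_m\ge1/M$. At this market $f_m\to1$, so $q_m^{(c)}\le\Phi(d/2)+o(1)$ and \eqref{eq:sub} applies to all classes. It follows that $\sum_c\omega_cz_c\ge(1-o(1))/M$. Since $z_c\le1/M$, we have $Mz_c\to1$ for every $c$.

Now every market has $\bar x_m\ge(1-o(1))/M$. Therefore $f_m\to1$ uniformly, and \eqref{eq:sub} applies to all classes and markets. This proves the first claim, and \eqref{eq:z} gives the second. For the last claim, sum the second bound of Lemma~\ref{le:upper} over $m$, using $\Gamma_m^{(c)}\le-\eps L_*\Lambda/2$ and $1/r=o(\Lambda)$.
\end{proof}

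\subsection{Above the threshold: loyalty}
From now on we assume that the empirical distribution of $\theta_1,\dots,\theta_M$ converges weakly to a distribution $\nu$. The next theorem covers, for example, markets that are all fair, and biases spread evenly over an interval containing $1/2$.

\begin{theorem}\label{th:above}
Suppose that $1/2$ lies in the support of $\nu$, and let $\beta\ge(1+\eps)\beta_s$. Then, for any steady states, $\lambda_c\to1$ for every class.
\end{theorem}

\begin{proof}
We may pass to a subsequence along which all $\lambda_c$ and $Mz_c$ converge, and $\beta/\beta_s$ either converges or tends to infinity.

Suppose first that $\beta/\beta_s\to\infty$. Take $h=h_s/K$ with a constant $K$ so large that all $L_m^{(c)}\ge2L_*/K$ and $K\ge1$. Then $\Gamma^{(c)}_m\ge L_*\Lambda/K$, and Lemma~\ref{le:lower} gives $\sum_mJ_m\to0$ for each class. Splitting according to the size of $P_m$ gives $1=\sum_mx_m^{(c)}\le\alpha+\sum_mJ_m+\lambda_c$. Since $\alpha$ is arbitrary, $\lambda_c\to1$.

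Otherwise take $h=\ell/\beta\asymp h_s$, so that $\I(h)\le L_*\Lambda/(1+\eps)$. Let $W$ be the set of classes with $\lim\lambda_c<1$, and suppose that it is not empty. For $c\notin W$ we have $Mz_c\to0$ by \eqref{eq:z}. For $c\in W$, Lemma~\ref{le:dich} with a small $\alpha$ shows that $\Pr^{(c)}(\U)$ is bounded away from zero. Thus $\lim Mz_c>0$ for these classes, and Lemma~\ref{le:lower} gives
\begin{equation}\label{eq:super}
 x_m^{(c)}\ge M^{-1}e^{\Gamma^{(c)}_m-o(\Lambda)}\qquad(c\in W).
\end{equation}
Also $\min_mM\bar x_m$ is bounded away from zero, because $x_m^{(c)}\ge z_c$.

Exchanging buyers and sellers replaces $(p_c,\theta_m,f_m)$ by $(1-p_c,1-\theta_m,1/f_m)$. This preserves the score distributions and our hypotheses, and it reverses the sign of $g_0$. We may therefore assume $\lim Mg_0\ge0$. Then some $c'\in W$ has $p_{c'}\ge1/2$.

Fix $\delta>0$ and suppose that a market has $g_m\le-\delta\bar x_m$, so that $1-f_m$ is bounded below by a positive constant. For each class with $p_c<1/2$, the difference
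\[
 q_m^{(c')}-q_m^{(c)}=\min(b_m,a_m/f_m)(p_{c'}-p_c)(1-f_m)
\]
is then bounded below by a positive constant, and so is $L_m^{(c')}-L_m^{(c)}$. Lemma~\ref{le:upper} for $c$ and \eqref{eq:super} for $c'$ give
\[
 x_m^{(c)}-z_c\le o\big(x_m^{(c)}\big)+o\big(x_m^{(c')}\big)=o(\bar x_m).
\]
The remaining classes have $x_m^{(c)}\ge z_c$. Hence $g_m\ge g_0-o(\bar x_m)\ge-o(\bar x_m)$, which eventually contradicts $g_m\le-\delta\bar x_m$.

We conclude that $g_m\ge-o(\bar x_m)$ for all markets. As these imbalances sum to zero, $\sum_{m\ge1}|g_m|\to0$. Since $M\bar x_m$ is bounded below, all but $o(M)$ markets have $f_m=1+o(1)$. By the assumption on $\nu$ and the continuity of \eqref{eq:q}, a fraction of the markets that is bounded away from zero therefore has $L_m^{(c')}\ge L_*/(1+\eps/2)$. At these markets $Mx_m^{(c')}\to\infty$ by \eqref{eq:super}. This contradicts $\sum_mx_m^{(c')}=1$, so $W$ is empty.
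\end{proof}

\subsection{Continuously distributed biases: concentration}
For identical markets, individual loyalty is compatible with equal market shares. This changes when the biases are spread out.

\begin{theorem}\label{th:conc}
Suppose that $\nu$ has no atoms and has $1/2$ in its support. Let $\beta\ge(1+\eps)\beta_s$ and $\beta=O(\beta_s)$. Then, for any steady states, there is a set of $o(M)$ markets whose total share tends to one.
\end{theorem}

\begin{proof}
Take $h=\ell/\beta$. The empirical distributions of the vectors $\big(\theta_m,f_m,(Mx_m^{(c)})_c\big)$ are tight, because $Mx_m^{(c)}$ has average one. Let $(\theta,f,(y_c)_c)$ be distributed according to a subsequential limit. Then $\theta$ has distribution $\nu$, and \eqref{eq:f} gives
\begin{equation}\label{eq:limitf}
 \sum_c\omega_cy_c\big(p_c-(1-p_c)f\big)=0\qquad\text{almost surely}.
\end{equation}
Define $q^{(c)}$ and $L^{(c)}$ from $(\theta,f)$ by \eqref{eq:q}, and let $\hat L_c$ be the essential supremum of $L^{(c)}$.

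We claim that $y_c>0$ implies $L^{(c)}=\hat L_c$ almost surely. If not, there are $\delta>0$ and $L<\hat L_c$ such that the open event $\{y_c>\delta,\ L^{(c)}<L\}$ has probability greater than $\delta$. Eventually the markets with $L_m^{(c)}<L$ then receive a share at least $\delta^2$ of class $c$. By Theorem~\ref{th:above},
\[
 \sum_m\E^{(c)}[P_m;\ P_m<1/2]\le2(1-\lambda_c)\to0 .
\]
So with probability at least $\delta^2/2$ one of those markets has $P_m\ge1/2$. Lemmas~\ref{le:return} and~\ref{le:lower} now give, for all $m$,
\[
 Mx_m^{(c)}\ge\exp\big\{(L_m^{(c)}-L)\Lambda-o(\Lambda)\big\}.
\]
A fraction of the markets that is bounded away from zero has $L_m^{(c)}>(L+\hat L_c)/2$. This contradicts $\sum_mx_m^{(c)}=1$ and proves the claim.

Consider the event that some $y_c$ is positive. If exactly one is, then $f=p_c/(1-p_c)$ by \eqref{eq:limitf}. If $y_c$ and $y_{c'}$ are both positive, the claim prescribes the value of
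\[
 \frac{q^{(c)}}{q^{(c')}}=\frac{p_c+(1-p_c)f}{p_{c'}+(1-p_{c'})f}.
\]
This determines $f$, since $p_c\ne p_{c'}$. So $f$ takes only finitely many values on this event. Given $f$ and a class with $y_c>0$, the claim also prescribes $\min\big(\Phi((1-\theta)d),\Phi(\theta d)/f\big)$, which leaves at most two values of $\theta$. As $\nu$ has no atoms, the event has probability zero.

This holds for every subsequential limit. Hence $\sum_m\min(\bar x_m,K/M)\to0$ for each fixed $K$. The markets with $\bar x_m>K/M$ number at most $M/K$ and have total share $1-o(1)$. Letting $K\to\infty$ sufficiently slowly completes the proof.
\end{proof}

\section{Summary and outlook}
We have determined how many markets a balanced population of adaptive traders can face before loyalty disappears, in the limit of many markets and long memory. When the fair bias is in the support of the bias distribution, the threshold \eqref{eq:threshold} is sharp. It then depends neither on the other features of that distribution nor on the division of the population into classes. If the distribution also has no atoms, crossing the threshold takes every steady state from equal shares to concentration on a vanishing fraction of the markets.

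For three unequal markets, dominance was found to be the typical outcome~\cite{source}. Theorem~\ref{th:below} shows that enough proliferation restores coexistence for all biases, even at large intensity of choice. Longer memory acts in the same direction. Suppose the biases are as in Theorem~\ref{th:above} and $\log M\ll\beta\ll(\log M)^{3/2}/\log\log M$. By \eqref{eq:regimes}, traders are then loyal if their memory grows slowly enough and undecided if it grows fast enough.

Our results are asymptotic. Since $\log\log M$ appears in them, we do not expect \eqref{eq:regimes} to be numerically accurate for a few markets. They describe steady states, and we have not studied convergence to these. We have proved concentration only for $\beta=O(\beta_s)$, and we have not identified which markets win. It would also be interesting to treat unbalanced populations, or biases bounded away from fairness, where loyal and undecided steady states might exist at the same parameters.

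\appendix

\section{Kramers-Moyal expansion}\label{app:km}
Here we prove Proposition~\ref{pr:km}. Let $I$ be the chosen market and $\mathbf Y=S\mathbf e_I-\A$. The truncated dynamics acts on attraction differences, that is, on $\A$ modulo the constant vector $\mathbf 1$. Its drift is $\boldsymbol\mu=\E[\mathbf Y\mid\A]$, and its noise matrix is the second moment of $\mathbf Y$. The action of an absolutely continuous path is the time integral of
\begin{equation}\label{eq:lagr}
 \sup_{0\ne\mathbf u\perp\mathbf 1}\
 \frac{\big(\mathbf u\cdot(\dot\A-\boldsymbol\mu)\big)^2}{2\,\E[(\mathbf u\cdot\mathbf Y)^2\mid\A]} .
\end{equation}

\textit{From an outer fixed point to the centre.}
We follow the ray $\A=y\mathbf e_1$. By symmetry among the other markets, the drift is parallel to this ray, and the ray is an eigendirection of the noise matrix. So \eqref{eq:lagr} equals $(\dot y-\mu)^2/2\Sigma$, where
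\[
 \mu=\bar s(P_1-P_2)-y\le\bar sP_1,\qquad
 \Sigma\ge P_1\E(S-y)^2\ge P_1\operatorname{Var}S .
\]
The fixed point has $y\le\bar s$. Move towards $y=0$ at speed $v=\max(-\mu,\bar sP_1)$. Then $0\le v+\mu\le2\bar sP_1$, and the action per unit length is $(v+\mu)^2/(2\Sigma v)\le2\bar s/\operatorname{Var}S$. The total action is at most $2\bar s^2/\operatorname{Var}S$.

\textit{From the centre to an outer fixed point.}
Now let $y=\max_mA_m-M^{-1}\sum_jA_j$, and take $\mathbf u=\mathbf e_m-\mathbf 1/M$ for a maximising $m$. Then $\dot y=\mathbf u\cdot\dot\A$ at almost all times, and $\mathbf u\cdot\boldsymbol\mu=\bar s(P_m-1/M)-y$. Jensen's inequality gives $P_m\le e^{\beta y}/M$. For $0<y\le1/\beta$ and large $M$, therefore,
\[
 \mathbf u\cdot\boldsymbol\mu\le\frac{2\bar s\beta y}M-y\le-\frac y2,
 \qquad \E[(\mathbf u\cdot\mathbf Y)^2\mid\A]\le\frac{K_0}M+2y^2,
\]
with $K_0=K_0(d)$. The first inequality shows that an outer fixed point has $y>1/\beta$. Any path to it must thus cross the interval $[M^{-1/2},1/\beta]$. In this interval, whenever $\dot y>0$, \eqref{eq:lagr} is at least
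\[
 \frac{(\dot y+y/2)^2}{2(K_0+2)y^2}\ge\frac{\dot y}{(K_0+2)y}.
\]
Integration gives an action of at least $(K_0+2)^{-1}\log(\sqrt M/\beta)$. \qed

\section{Large deviations of a single trader}\label{app:single}
The proofs use standard supermartingale, drift and last exit arguments for Markov chains, for which see~\cite{meyn}. We run the stationary chain over all integer times. An independent score is drawn in advance for every market and round, and the trader receives the one for the chosen market.

Let $R_m(t)$ be the score credited to market $m$ in round $t$, which is zero if $m$ is not chosen. By stationarity, $A_m(0)=r\sum_{j\ge1}(1-r)^{j-1}R_m(-j)$. Hence
\begin{equation}\label{eq:moments}
 \E A_m=\bar s_mx_m,\qquad \E|\A|_1\le d+1,\qquad \E|\A|_1^2\le K .
\end{equation}
Constants $K$ may depend on $d$, the classes and the bounds on $h/h_s$. Constants $K_\eta$ may also depend on $\eta$ and $\alpha$. In the proofs of Lemmas~\ref{le:upper}, \ref{le:lower} and~\ref{le:return} we fix a small $\eta<1/4$, and inequalities hold far enough along the sequence. Errors $K\eta\Lambda$ become $o(\Lambda)$ when we finally let $\eta\to0$ sufficiently slowly.

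Put $H=(1-\eta)h$. If $\beta\le\ell/h$, then $\beta\le\ell^{3/2}$ by \eqref{eq:scales}, and
\begin{equation}\label{eq:P}
 P_m\le e^{-\ell(1-A_m/h)},\qquad P_m-1/Z\le\beta A_mP_m .
\end{equation}
In this case we also have
\begin{equation}\label{eq:U}
 \max_mA_m\le H\ \text{ and }\ |\A|_1\le\ell\quad\Longrightarrow\quad\A\in\U,
\end{equation}
because then $P_m\le M^{-\eta}$ and $Z-M\le\beta M^{1-\eta}|\A|_1\le M$.

\subsubsection*{Gaining a loyalty is difficult: proof of Lemma~\ref{le:upper}}
Write $X=A_m$ and $R=R_m$.

\textit{Step 1: one excursion.}
Start from any state with $X(0)\le\eta h$, and condition on the choice of $m$ in round $0$. Let $\tau$ be the first time $t\ge1$ with $X(t)\notin(\eta h,H)$. We show that
\begin{equation}\label{eq:exc}
 \E\big[1+X(\tau);\ \tau<\infty,\ X(\tau)\ge H\big]\le K_\eta e^{-(1-2\eta)^3\I(h)} .
\end{equation}
Let $G(s)=(1-\eta)s^2/2+2s$. By \eqref{eq:tails}, $\E e^{G(S)}\le K_\eta$. Set $Y_1=e^{G(R(0))}$ and, for $1\le t<\tau$,
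\[
 Y_{t+1}=Y_te^{-\eta h}\times
 \begin{cases}
 \exp\{G(R(t))+(1-\eta)\ell(1-X(t)/h)\}&\text{if $m$ is chosen in round $t$},\\
 1&\text{otherwise}.
 \end{cases}
\]
By \eqref{eq:P}, the conditional mean of $Y_{t+1}/Y_t$ is at most $e^{-\eta h}(1+K_\eta e^{-\eta^2\ell})$. This is at most one, since $h\ge\ell^{-1/2}$. Thus $\E[Y_\tau;\ \tau<\infty]\le K_\eta$.

Suppose $X(\tau)\ge H$. Let $s_1,s_2,\dots$ be the scores of the visits to $m$ in rounds $0,\dots,\tau-1$, and let $X_j<h$ be the attraction just before the $j$-th visit. Then $X_j\le\eta h+r\sum_{i<j}s_i$ and $r\sum_js_j\ge(1-2\eta)h$. Define a probability vector $v$ by
\[
 \sum_{i\le j}v_i=\min\Big\{1,\frac{r\sum_{i\le j}s_i}{(1-2\eta)h}\Big\}.
\]
We have $s_j\ge(1-2\eta)hv_j/r$ and $1-X_j/h\ge(1-2\eta)\sum_{i\ge j}v_i$. By \eqref{eq:I},
\[
 \frac12\sum_js_j^2+\ell\sum_{j\ge2}(1-X_j/h)\ge(1-2\eta)^2\I(h).
\]
Next, $0\le X(\tau)-X(0)=r\sum_{t<\tau}(R(t)-X(t))$ gives $\sum_js_j\ge(\tau-1)\eta h$. Together these inequalities yield $\log Y_\tau\ge(1-2\eta)^3\I(h)+\sum_js_j$. Since $1+X(\tau)\le2\exp\sum_js_j$, we obtain \eqref{eq:exc}. The argument uses nothing about the scores at other markets except that they are nonnegative.

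\textit{Step 2: the time to return.}
Let $n=\lceil r^{-1}\log((2d+4)/\eta h)\rceil$, so that $n\sim\Lambda$. From any state, $\E X(n)\le X(0)/2+d+1$. If $X(0)\le2d+4$, then $X(n)\le\eta h$ whenever the next $n$ scores drawn for $m$ are zero. This has probability $e^{-L_mn}$. Consider
\[
 V=\big(X+(d+2)e^{L_mn}\big)\mathbf 1\{X>\eta h\}.
\]
Both for $X(0)>2d+4$ and for $\eta h<X(0)\le2d+4$, the preceding bounds give $\E V(n)\le V(0)-1$. The expected time to reach $[0,\eta h]$ is therefore at most
\[
 nV(0)\le(1+X(0))\,e^{L_m\Lambda+o(\Lambda)} .
\]

\textit{Step 3: the steady state.}
By Step 2 and stationarity, $X$ has almost surely visited $[0,\eta h]$ in the past. Decompose according to the last such visit. This expresses $\Pr(X\ge H)$ as the stationary expectation, restricted to $X(0)\le\eta h$, of the time spent in $[H,\infty)$ before the next visit to $[0,\eta h]$. That time is zero unless $m$ is chosen in round $0$. Steps 1 and 2 give
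\begin{equation}\label{eq:last}
 \Pr(X\ge H)\le\E[P_m;\ X\le\eta h]\;e^{\Gamma_m+K\eta\Lambda}.
\end{equation}
By \eqref{eq:P}, $P_m\ge1/2$ implies $X\ge H$. This proves the second bound of the lemma.

For the first bound, \eqref{eq:moments} and \eqref{eq:P} give
\begin{gather*}
 x_m-z\le K\beta M^{-\eta}x_m+\Pr(X\ge H),\\
 \E[P_m;\ X\le\eta h]\le\min\big\{M^{\eta-1},\ M^{-1}+K\beta M^{\eta-1}x_m\big\}.
\end{gather*}
Here $\beta M^{-\eta}\to0$. The exponent in \eqref{eq:last} is at most $K_1\Lambda$, with $K_1$ independent of $\eta$. If $\ell\le4K_1\Lambda$, we use the first term of the minimum and $M^\eta\le e^{4K_1\eta\Lambda}$. Otherwise the exponential in \eqref{eq:last} is at most $M^{1/4}$, and we use the second term and $\beta M^{\eta-3/4}\to0$. In both cases $x_m-z\le o(x_m)+M^{-1}e^{\Gamma_m+K\eta\Lambda}$. \qed

\subsubsection*{Loyalties form and last: proof of Lemma~\ref{le:lower}}
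Define the lead of market $m$ by
\[
 D=A_m-\frac1\beta\log\Big(\frac1{M-1}\sum_{j\ne m}e^{\beta A_j}\Big),
 \qquad\text{so that}\quad P_m=\frac1{1+(M-1)e^{-\beta D}} .
\]
The subtracted term is convex in $\A$ and vanishes at zero. It increases by at most $a$ when one attraction increases by $a$. The lead $D'$ after one round therefore satisfies
\begin{equation}\label{eq:lead}
 D'\ge(1-r)D+rS\ \text{ if $m$ is chosen},\qquad D'\ge(1-r)D-rS\ \text{ otherwise}.
\end{equation}

\textit{Step 1: building a lead.}
Start with $P_m\ge\alpha/M$, and condition on the choice of $m$ in the first round. Then $\tilde D=D+\beta^{-1}\log(2/\alpha)$ is nonnegative and also satisfies \eqref{eq:lead}. While $\tilde D\ge0$, the assumption $\beta\ge\ell/h$ gives
\[
 P_m\ge\frac\alpha4\,e^{-\ell(1-\tilde D/h)_+}.
\]
Let $v_1,\dots,v_k$ be the minimiser in \eqref{eq:I}. From $k\le1+\sqrt{2w}$ we get $kr\le r+h\sqrt{2/\ell}\to0$. Require $k$ consecutive visits to $m$, the $j$-th with a score above $(1+\eta)hv_j/r$. As $(1+\eta)(1-r)^k\ge1$, after $j$ such visits $\tilde D\ge h\sum_{i\le j}v_i$. By \eqref{eq:tails}, $\Pr(S>s)\ge K_\eta^{-1}e^{-(1+\eta)s^2/2}$. So these visits have probability at least $K_\eta^{-k}e^{-(1+\eta)^3\I(h)}$.

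Require next $\lceil1/r\rceil$ further visits with scores above one. During them $\tilde D\ge h$, so each has probability bounded away from zero. At the end $\tilde D\ge1-1/e$, and thus $D\ge1/2$. The whole construction takes $n_1\le2/r=o(\Lambda)$ rounds and has probability at least $e^{-\I(h)-K\eta\Lambda}$.

\textit{Step 2: keeping it.}
We may assume $3\eta<L_m$. Let $\gamma=(L_m-\eta)/r$ and $F(y)=\max(y,2h)^{-\gamma}$. Then $(1-r)^{-\gamma}=e^{L_m-\eta+o(1)}$.

Suppose $D\ge2h$, so that $1-P_m\le1/M$. The function $\log F$ is nonincreasing, with Lipschitz constant $\gamma/2h$. If another market is chosen, \eqref{eq:lead} therefore gives $F(D')\le KF(D)e^{KS/h}$. By \eqref{eq:tails} and \eqref{eq:scales}, $\E e^{KS/h}=e^{O(1/h^2)}=M^{o(1)}$. The other markets thus contribute $o(1)F(D)$ to $\E F(D')$. With $S$ now the score at $m$, we obtain
\[
 \E F(D')\le F(D)\Big[e^{L_m-\eta+o(1)}\,\E(1+rS/D)^{-\gamma}+o(1)\Big].
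\]
Choose a sufficiently small constant $\rho=\rho(\eta)<1/2$. For $D\le\rho$, \eqref{eq:tails} gives
\[
 \E(1+rS/D)^{-\gamma}\le e^{-L_m}+\sqrt\rho+(1+r/\sqrt\rho)^{-\gamma}\le e^{-L_m+\eta/2}.
\]
Hence $\E F(D')\le F(D)$ for $2h\le D\le\rho$, while $\E F(D')\le K\rho^{-\gamma}$ for $D>\rho$. Let $T=\lceil e^{(L_m-2\eta)\Lambda}\rceil$. By optional stopping, a lead of at least $1/2$ falls below $2h$ within $T$ rounds with probability at most
\[
 K(T+1)(2h/\rho)^\gamma=e^{-\eta\Lambda+o(\Lambda)}\to0 .
\]

\textit{Step 3: the steady state.}
Let $B_t$ be the event that $\alpha/M\le P_m\le1-\alpha$ at time $t$, and that $P_m\ge1-1/M$ throughout $[t+n_1,t+n_1+T]$. Steps 1 and 2 give $\Pr(B_t)\ge\frac12J_me^{-\I(h)-K\eta\Lambda}$. Each $B_t$ with $-n_1-T\le t\le-n_1$ implies $P_m\ge1-1/M$ at time $0$. If two of them occur, their indices differ by less than $n_1$, so at most $n_1$ occur together. Consequently
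\[
 (T+1)\Pr(B_0)\le n_1\Pr(P_m\ge1-1/M)\le2n_1x_m ,
\]
which gives $x_m\ge J_me^{\Gamma_m-K\eta\Lambda}$. The last statement of the lemma follows because $J_m\ge\Pr(\U)/2M$ for $\alpha=1/2$. \qed

\subsubsection*{Traders are loyal or undecided: proof of Lemma~\ref{le:dich}}
We apply stationarity to a version of the mean field Potts free energy,
\[
 \Psi(\A)=\frac1\beta\log Z-\sum_m\frac{A_m^2}{2\bar s_m},
\]
which is integrable by \eqref{eq:moments}. If $\boldsymbol\Delta$ is the increment of $\A$ in one round, the increment of $\Psi$ is
\[
 \sum_m\Big(P_m-\frac{A_m}{\bar s_m}\Big)\Delta_m-\sum_m\frac{\Delta_m^2}{2\bar s_m}+\mathcal R,
 \qquad \mathcal R=\frac1\beta\log\sum_jP_je^{\beta(\Delta_j-\mathbf P\cdot\boldsymbol\Delta)}\ge0 .
\]
Its mean is zero. Since $\E[\Delta_m\mid\A]=r(\bar s_mP_m-A_m)$ and $\E\sum_m\Delta_m^2\le Kr^2$, we get
\begin{equation}\label{eq:energy}
 \E\sum_m(A_m-\bar s_mP_m)^2\le Kr,\qquad \E\mathcal R\le Kr^2 .
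\end{equation}

Suppose market $m$ is chosen. Jensen's inequality, applied to the terms with $j\ne m$, gives $\beta\mathcal R\ge\chi(\beta r(S-y))$, where
\[
 \chi(u)=\log(1-P_m+P_me^u)-P_mu,\qquad y=A_m-\frac{\sum_{j\ne m}P_jA_j}{1-P_m}.
\]
We have $\chi(0)=\chi'(0)=0$ and $\chi''(u)\ge P_m(1-P_m)e^{-|u|}$. It follows that $\chi(u)\ge\frac1{2e}P_m(1-P_m)\min(u^2,|u|)$. The events $S=0$ and $S>2$ both have probability bounded away from zero, and for every $y$ one of them implies $|S-y|\ge1$. Hence
\[
 \E[\mathcal R\mid\A]\ge K^{-1}\min(\beta r^2,r)\sum_mP_m^2(1-P_m).
\]
By \eqref{eq:energy}, $\E\sum_mP_m^2(1-P_m)\le K(r+1/\beta)$. Combining this with the first bound in \eqref{eq:energy} and with \eqref{eq:scales} gives
\[
 \E\sum_mA_m^2\,\mathbf 1\{P_m\le1-\alpha\}\le\frac K\alpha\Big(r+\frac h\ell\Big)=o(h^2).
\]
Markov's inequality proves the first statement. The second follows from the first, \eqref{eq:U} and $\Pr(|\A|_1>\ell)\to0$. \qed

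\subsubsection*{Lost loyalties replenish the undecided state: proof of Lemma~\ref{le:return}}
Put $K_0=4(d+1)/\delta$. Let $\mathcal G$ be the set of states with $|\A|_1\le K_0$ in which some market $m$ with $L_m\le L$ has $P_m\ge1/2$ and all other attractions are at most $\eta h$. By Lemma~\ref{le:dich} with $\alpha=1/2$ and by \eqref{eq:moments}, $\Pr(\mathcal G)\ge\delta/2$. Set
\[
 n=\lceil r^{-1}\log(K_0/\eta h)\rceil\sim\Lambda,\qquad
 T=\big\lceil e^{(1-2\eta)^4\I(h)}\big\rceil .
\]
Start in $\mathcal G$, and condition on the next $n$ scores drawn for $m$ being zero. This event has probability at least $e^{-Ln}$, and it ensures $A_m(n)\le\eta h$.

Under the conditional law, \eqref{eq:exc} still applies to the other markets at all times, and to $m$ from time $n$ on. In each round only the chosen market can start an excursion above $\eta h$. A union bound over $T$ rounds therefore shows that, with conditional probability $1-o(1)$, all attractions stay below $H$ throughout $[n,T]$. At each single time the conditional mean of $|\A|_1$ is at most $K_0$, so $|\A|_1\le\ell$ with conditional probability $1-o(1)$.

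For $-T\le t\le-n$, let $B_t$ be the event that $\A(t)\in\mathcal G$, that $\max_jP_j<1/2$ throughout $[t+n,0]$, and that $\A(0)\in\U$. By the above, \eqref{eq:P} and \eqref{eq:U}, we have $\Pr(B_t)\ge\frac\delta4e^{-Ln}$. If two of these events occur, their indices differ by less than $n$. Thus
\[
 n\Pr(\U)\ge(T-n)\,\frac\delta4\,e^{-Ln},
\]
and so $\Pr(\U)\ge e^{\I(h)-L\Lambda-K\eta\Lambda}$. \qed

\end{document}
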